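\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{rmk}{Remark}
\newtheorem*{problem}{Problem statement}
\newtheorem*{claim}{Claim}
\newtheorem*{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rg}{R(\bm{\gamma})}
\newcommand{\Se}{S_\epsilon}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{An edgewise proof of contraction\\ in weakly dissipative oscillator networks}
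\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synchronous states of a lossy oscillator network are fixed points of the flow mismatch iteration of Delabays, Jafarpour, and Bullo.
Their main theorem concerns couplings that increase on a prescribed range of angular differences.
It states that the iteration contracts, at fixed winding vector and for small steps, when the algebraic connectivity exceeds the dissipation at every node.
We give a short proof of this theorem that replaces the matrix analysis of earlier arguments by a difference of squares on each edge.
The proof also yields a step size, a rate, and a second sufficient condition.
Separately, the discrete maximum principle shows that each winding cell holds at most one synchronous state within the range of strict increase, whatever the dissipation.
Contraction is less robust: on a weighted path of 25 nodes it can fail for every step size and in every norm.
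\end{abstract}

\head{Synchronous states as network flows.}
In a network of phase oscillators,
\begin{align}\label{eq:dyn}
 \dot\theta_i &= \omega_i-\sum_{j\sim i}h_{ij}(\theta_i-\theta_j)\,, & i&\in\{1,\dots,n\}\,,
\end{align}
the coupling $h_{ij}$ can be read as the flow that node $i$ sends towards its neighbor $j$.
The network is synchronized when supply minus outflow takes the same value at all nodes.
In a power grid with fixed voltage amplitudes, this is the balance of active power.

\head{Lossless couplings.}
If each edge delivers all that it receives, then $h_{ij}(t)=-h_{ji}(-t)$.
For such networks, Jafarpour, Huang, Smith, and Bullo~\cite{Jaf22} sorted the states into \emph{winding cells}, according to how often the phases turn around each cycle.
They showed that a cell contains at most one synchronous state in the range where the couplings are monotone, and they computed that state by a contraction.
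Chertkov~\cite{Che26} recently rederived this uniqueness from convexity in cycle coordinates.

\head{Existing proofs for lossy couplings.}
Losses destroy the symmetry behind these results; see Ref.~\cite{Bal19} for their effect on multistability.
Delabays, Jafarpour, and Bullo~\cite{Del22} introduced the \emph{flow mismatch iteration} for lossy networks.
Their main theorem (Theorem~5 there) says that it contracts when dissipation is weak compared with connectivity.
The proof encodes the increments of the flows in matrices of averaged slopes and symmetrizes the resulting operator.
It then uses a proposition on kernels to pass from edges to nodes, identities for directed incidence matrices to show that the dissipative part is diagonal, and Weyl's inequalities to bound the rest.

The most streamlined treatment that we know of is due to Delabays and Bullo~\cite{Del23}.
It concerns the dynamics~\eqref{eq:dyn} rather than the iteration, and it is written for Kuramoto--Sakaguchi couplings.
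It bounds the logarithmic seminorms of two Jacobians, by Weyl's inequalities and by eigenvalue interlacing, and deduces uniqueness from a reduced system on a polytope.

\head{Objectives and contributions.}
Our aim is an elementary proof of the main theorem of Ref.~\cite{Del22}, for the same couplings and iteration, in the same norm, and under the same hypothesis.
The theorem is restated as Theorem~\ref{thm:main}, and Section~S1 contains the whole proof.
It consists of one estimate, summed over the edges, and the expansion of a square.
The only spectral fact it uses is the Rayleigh characterization of the algebraic connectivity.

Three complements, none of which the proof needs, clarify the role of the hypothesis when the couplings are strictly increasing.
It can be replaced by a condition quadratic in the dissipation (Proposition~\ref{prop:quad}).
It can be dropped if only uniqueness is wanted (Theorem~\ref{thm:unique}).
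It cannot be dropped from the contraction theorem (Proposition~\ref{prop:path}).

\section*{RESULTS}
We first fix the setting, which is that of Ref.~\cite{Del22}, and describe the idea of the proof.
Formal statements are in the Methods Section, and their proofs are in the Supplementary Information.

\head{Angular differences and node potentials.}
Let $G$ be a connected graph with $n\geq2$ nodes and $m$ edges, and orient each edge arbitrarily.
The incidence matrix $B$ is defined by $(B^\top\bz)_e=z_i-z_j$ for $e=(i,j)$.
The Laplacian is $L=BB^\top$, its pseudoinverse is $L^\dagger$, and $LL^\dagger$ is the orthogonal projection onto $\one^\perp$.
Let $C_\Sigma$ be the matrix whose rows are the signed indicator vectors of a cycle basis $\Sigma$.
These rows form a basis of $\operatorname{Ker}B$; for a tree there are none.
Unless stated otherwise, vectors carry the Euclidean norm and matrices the induced norm.

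A state $\bm\theta$ has angular differences $\Delta_e\in[-\pi,\pi)$, with $\Delta_e\equiv\theta_i-\theta_j$ modulo $2\pi$.
They satisfy $C_\Sigma\bD=2\pi\bu$ for an integer \emph{winding vector} $\bu$, and the states with a given $\bu$ make up a winding cell.
Since $\operatorname{Ker}C_\Sigma=(\operatorname{Ker}B)^\perp=\operatorname{Im}B^\top$ and $B^\top\one=0$,
\begin{align}\label{eq:potential}
 C_\Sigma\bxi=C_\Sigma\bet
 \quad\Longrightarrow\quad
 \bxi-\bet=B^\top\bz\ \text{ for some }\bz\perp\one\,.
\end{align}

\head{Problem setup and solution.}
Each edge $e=(i,j)$ carries a bound $\gamma_e\in(0,\pi)$ and two couplings $h_{ij}$ and $h_{ji}$.
Throughout, both are continuously differentiable and strictly increasing on $[-\gamma_e,\gamma_e]$.
Let $\Rg=\prod_e[-\gamma_e,\gamma_e]$.
For an edge vector $\bx$, write $x_{ij}=x_e$ and $x_{ji}=-x_e$, and define the \emph{mismatch} $\bF(\bx)\in\R^n$ by
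\begin{align}\label{eq:F}
 F_i(\bx)=\sum_{j\sim i}h_{ij}(x_{ij})-\omega_i\,.
\end{align}

\begin{problem}[Dissipative Flow Network~\cite{Del22}]
For a given winding vector $\bu$, find $\bD\in\Rg$ such that
\begin{align}\label{eq:problem}
 \bF(\bD)&\in\operatorname{span}(\one)\,, & C_\Sigma\bD&=2\pi\bu\,.
\end{align}
\end{problem}

The solutions are the angular differences of those synchronous states of~\eqref{eq:dyn} that lie in the chosen cell and respect the bounds $\gamma_e$.

\begin{claim}
For each $\bu$, this problem has at most one solution (Theorem~\ref{thm:unique}).
Under the weak dissipation condition~\eqref{eq:cond}, the flow mismatch iteration with a small step contracts at fixed $\bu$, and it finds the solution if there is one (Theorem~\ref{thm:main} and Corollary~\ref{cor:solve}).
\end{claim}

\head{A difference of squares.}
Following Ref.~\cite{Del22}, split the couplings of $e=(i,j)$ into a transported (odd) part and a dissipated (even) part,
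\begin{align}\label{eq:fg}
 f_e(t)&=\tfrac12\left[h_{ij}(t)-h_{ji}(-t)\right], &
 g_e(t)&=\tfrac12\left[h_{ij}(t)+h_{ji}(-t)\right].
\end{align}
The edge contributes $g_e+f_e$ to $F_i$ and $g_e-f_e$ to $F_j$.
In the scalar product $\bz^\top\bF$, the function $f_e$ is therefore multiplied by $z_i-z_j$, and $g_e$ by $z_i+z_j$.
Between two points related by~\eqref{eq:potential}, each of these functions changes by a bounded multiple of $z_i-z_j$.
Transport thus produces $(z_i-z_j)^2$, and the sum of these terms is bounded below through the algebraic connectivity.
Dissipation produces $z_i^2-z_j^2$, which can be charged to the two ends of the edge.

\section*{DISCUSSION}
Several ingredients of our proof come from Ref.~\cite{Del22}: the splitting~\eqref{eq:fg}, the continuation of the couplings by tangent lines, the passage to node variables, and the extremal slopes $\sigma_e$ and $\alpha_e$ defined below.
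The closing step, which turns strong monotonicity into contraction, is the classical argument of Zarantonello~\cite{Zar60}, and a first-order version of it is used in Ref.~\cite{Del22}.
Monotone operators were applied to power flows in Ref.~\cite{Dvi15}.

The simplification lies in the central estimate.
References~\cite{Del22,Del23} first assemble a state-dependent nonsymmetric matrix, and must then identify its symmetric part and compare spectra.
We bound each edge before summing, so that these steps do not arise.
The term $z_i^2-z_j^2$ is the scalar counterpart of the diagonal matrix found in both works.
Its factored form is familiar from proofs of Cheeger's inequality~\cite{Chu97}, and it retains information that the diagonal bound discards.
This gives Proposition~\ref{prop:quad}.

Theorem~\ref{thm:unique} confirms the conjecture of Ref.~\cite{Del22} that uniqueness persists well beyond condition~\eqref{eq:cond}, and it includes the result on acyclic graphs proved there.
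Its method, the discrete maximum principle, is standard.
The same sign structure underlies Ermentrout's stability criterion~\cite{Erm92}.
Park, Zhang, Lavaei, and Baldick~\cite{Par21} used monotonicity of the line flows to prove closely related uniqueness results for lossy power flows.

Reference~\cite{Del22} also reports numerical evidence that a small step makes the iteration contract wherever the couplings increase.
Proposition~\ref{prop:path} shows that this fails for some weighted networks.
Uniqueness for arbitrary dissipation therefore cannot be obtained by proving that this iteration always contracts.

\section*{METHODS}

\head{The flow mismatch iteration.}
Outside $[-\gamma_e,\gamma_e]$, replace each coupling by its tangent line at the nearer endpoint.
This leaves problem~\eqref{eq:problem} unchanged and creates no new values of $f_e'$ or $g_e'$.
The iteration of Ref.~\cite{Del22} is the map
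\begin{align}\label{eq:S}
 \Se(\bx)=\bx-\epsilon B^\top L^\dagger\bF(\bx)\,,\qquad \bx\in\R^m\,.
\end{align}
It preserves $C_\Sigma\bx$, because $C_\Sigma B^\top=0$.
Accordingly, as in the original proof, contraction refers to pairs of points with the same value of $C_\Sigma\bx$.

\head{Contraction under weak dissipation.}
The hypothesis involves the odd weighted Laplacian and the even weighted degrees,
\begin{align}
 L_f(\bx)&=B\operatorname{diag}[f_e'(x_e)]B^\top\,, &
 [D_g(\bx)]_{ii}&=\sum_{e\ni i}|g_e'(x_e)|\,.
\end{align}
We write $\lambda_2$ for the second smallest eigenvalue of a Laplacian, that is, its algebraic connectivity.

\begin{thm}[Theorem~5 of Ref.~\cite{Del22}]\label{thm:main}
Suppose that every node $i$ satisfies
\begin{align}\label{eq:cond}
 \sup_{\bx\in\Rg}[D_g(\bx)]_{ii}<\inf_{\bx\in\Rg}\lambda_2(L_f(\bx))\,.
\end{align}
Then for every sufficiently small $\epsilon>0$ there is $\rho<1$ such that
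\begin{align}\label{eq:contr}
 \|\Se(\bxi)-\Se(\bet)\|\leq\rho\,\|\bxi-\bet\|
 \qquad\text{for all }\bxi,\bet\in\R^m\text{ with }C_\Sigma\bxi=C_\Sigma\bet\,.
\end{align}
\end{thm}

\begin{cor}\label{cor:solve}
Assume~\eqref{eq:cond} and take $\epsilon$ as in Theorem~\ref{thm:main}.
On the affine space $\{C_\Sigma\bx=2\pi\bu\}$, all orbits of $\Se$ converge geometrically to one point $\bD^*$.
If $\bD^*\in\Rg$, it is the only solution of~\eqref{eq:problem}.
Otherwise there is no solution.
\end{cor}

\begin{proof}
Apply Banach's fixed point theorem on this invariant space.
The kernel of $B^\top L^\dagger$ is $\operatorname{span}(\one)$, so $\bx$ is fixed exactly when $\bF(\bx)\in\operatorname{span}(\one)$.
\end{proof}

\head{A second sufficient condition.}
The proof of Theorem~\ref{thm:main} uses the constants
\begin{align}
 \sigma_e&=\min_{|t|\leq\gamma_e}f_e'(t)\geq0\,, &
 \alpha_e&=\max_{|t|\leq\gamma_e}|g_e'(t)|\,,\label{eq:slopes}\\
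 \lambda&=\lambda_2\bigl(B\operatorname{diag}[\sigma_e]B^\top\bigr)\,, &
 d&=\max_i\sum_{e\ni i}\alpha_e\,.\label{eq:consts}
\end{align}
Changing one line of it gives the following variant.

\begin{prop}\label{prop:quad}
Theorem~\ref{thm:main} and Corollary~\ref{cor:solve} remain true if, in place of~\eqref{eq:cond}, all $\sigma_e$ are positive and
\begin{align}\label{eq:cond2}
 2\max_i\sum_{e\ni i}\frac{\alpha_e^2}{\sigma_e}<\lambda\,.
\end{align}
\end{prop}

\begin{ex}[Kuramoto--Sakaguchi model]
Let
\begin{align}\label{eq:ks}
 h_{ij}(t)=h_{ji}(t)=a_e\left[\sin(t-\phi)+\sin\phi\right],
\end{align}
with $a_e>0$, $\phi\geq0$, and $\gamma_e=\gamma<\pi/2-\phi$.
Then $\sigma_e=a_e\cos\phi\cos\gamma$ and $\alpha_e=a_e\sin\phi\sin\gamma$.
On a cycle with unit weights, $\lambda_2(L)=4\sin^2(\pi/n)$, so conditions~\eqref{eq:cond} and~\eqref{eq:cond2} read
\begin{align*}
 \tan\phi\tan\gamma<2\sin^2(\pi/n)
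 \qquad\text{and}\qquad
 \tan\phi\tan\gamma<\sin(\pi/n)\,,
\end{align*}
respectively.
The second is less restrictive for $n\geq7$.
\end{ex}

\head{Arbitrary dissipation.}
If we keep the strict monotonicity of the couplings and impose no bound on the dissipation, uniqueness survives but contraction may not.

\begin{thm}\label{thm:unique}
For every winding vector $\bu$, problem~\eqref{eq:problem} has at most one solution in $\Rg$, whether or not~\eqref{eq:cond} holds.
\end{thm}

\begin{prop}\label{prop:path}
Consider the couplings~\eqref{eq:ks} with $\phi=\pi/4$ on a path of $n\geq25$ nodes.
For suitable positive weights, natural frequencies, and $\gamma<\pi/4$, problem~\eqref{eq:problem} has a solution $\bD^*$ in the interior of $\Rg$ with the following property.
For every $\epsilon>0$ and every norm on $\R^m$, the map $\Se$ is not a contraction on any neighborhood of $\bD^*$.
\end{prop}

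\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}

\section*{Supplementary Information}

\subsection*{Section S1. Proof of Theorem~\ref{thm:main}}
The coordinates of $\bx\in\Rg$ can be chosen independently.
Hence the constants $\lambda$ and $d$ of~\eqref{eq:consts} are values taken by $\lambda_2(L_f(\bx))$ and by some $[D_g(\bx)]_{ii}$, and~\eqref{eq:cond} gives $d<\lambda$.

By~\eqref{eq:potential}, write $\by=\bxi-\bet=B^\top\bz$ with $\bz\perp\one$, and let $\br=\bF(\bxi)-\bF(\bet)$.
Edge $e=(i,j)$ contributes $g_e+f_e$ to $F_i$ and $g_e-f_e$ to $F_j$, so
\begin{align}
 \bz^\top\br
 &=\sum_{e=(i,j)}\Bigl\{(z_i-z_j)\bigl[f_e(\xi_e)-f_e(\eta_e)\bigr]
   +(z_i+z_j)\bigl[g_e(\xi_e)-g_e(\eta_e)\bigr]\Bigr\}\notag\\
 &\geq\sum_{e=(i,j)}\Bigl\{\sigma_e(z_i-z_j)^2-\alpha_e\,|z_i^2-z_j^2|\Bigr\}\label{eq:edge}\\
 &\geq(\lambda-d)\,\|\bz\|^2\,.\label{eq:key}
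\end{align}
Inequality~\eqref{eq:edge} is the mean value theorem, with $\xi_e-\eta_e=z_i-z_j$.
Inequality~\eqref{eq:key} uses the Rayleigh bound $\sum_e\sigma_e(z_i-z_j)^2\geq\lambda\|\bz\|^2$ for $\bz\perp\one$, together with $|z_i^2-z_j^2|\leq z_i^2+z_j^2$.

Let $\bw=B^\top L^\dagger\br$ and $\mu=(\lambda-d)/\|B\|^2>0$.
Since $\bz\perp\one$ and $\|\by\|\leq\|B\|\|\bz\|$,
\begin{align*}
 \by^\top\bw=\bz^\top LL^\dagger\br=\bz^\top\br\geq\mu\|\by\|^2\,.
\end{align*}
The couplings have bounded slopes, so $B^\top L^\dagger\bF$ has a Lipschitz constant $\ell>0$, and $\|\bw\|\leq\ell\|\by\|$.
Therefore
\begin{align}\label{eq:rate}
 \|\Se(\bxi)-\Se(\bet)\|^2=\|\by-\epsilon\bw\|^2\leq\bigl(1-2\epsilon\mu+\epsilon^2\ell^2\bigr)\|\by\|^2\,,
\end{align}
and the factor on the right is less than one for $0<\epsilon<2\mu/\ell^2$.
\qed

\begin{rmk}
The step $\epsilon=\mu/\ell^2$ gives $\rho^2=1-\mu^2/\ell^2$.
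If $H$ is the largest slope of a coupling and $k$ is the largest degree, one may take $\ell^2=2kH^2/\lambda_2(L)$.
Indeed, $\|\bw\|^2=\br^\top L^\dagger\br\leq\|\br\|^2/\lambda_2(L)$, and $r_i^2\leq kH^2\sum_{e\ni i}y_e^2$ by the Cauchy--Schwarz inequality.
\end{rmk}

\subsection*{Section S2. Proof of Proposition~\ref{prop:quad}}
The inequality of arithmetic and geometric means gives
\begin{align*}
 \alpha_e|z_i-z_j|\,|z_i+z_j|
 \leq\frac{\sigma_e}{2}(z_i-z_j)^2+\frac{\alpha_e^2}{2\sigma_e}(z_i+z_j)^2
 \leq\frac{\sigma_e}{2}(z_i-z_j)^2+\frac{\alpha_e^2}{\sigma_e}(z_i^2+z_j^2)\,.
\end{align*}
Inserting this in~\eqref{eq:edge} yields~\eqref{eq:key} with $\lambda-d$ replaced by $\lambda/2-\max_i\sum_{e\ni i}\alpha_e^2/\sigma_e$.
This number is positive by~\eqref{eq:cond2}, and the rest of Section~S1 applies unchanged.
\qed

\subsection*{Section S3. Proof of Theorem~\ref{thm:unique}}
Let $\bxi,\bet\in\Rg$ solve~\eqref{eq:problem} for the same $\bu$.
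Then $\bF(\bxi)-\bF(\bet)=c\one$ for some $c\in\R$, and after exchanging the two solutions if necessary, $c\leq0$.
Write $\bxi-\bet=B^\top\bz$ by~\eqref{eq:potential}, and let $i$ be any node where $\bz$ is maximal.
Each neighbor $j$ has $\xi_{ij}-\eta_{ij}=z_i-z_j\geq0$, so every term of
\begin{align*}
 c=\sum_{j\sim i}\bigl[h_{ij}(\xi_{ij})-h_{ij}(\eta_{ij})\bigr]
\end{align*}
is nonnegative.
As $c\leq0$, all terms vanish, and strict monotonicity forces $z_j=z_i$ for every neighbor $j$.
Since $G$ is connected, $\bz$ is constant and $\bxi=\bet$.
\qed

\subsection*{Section S4. Proof of Proposition~\ref{prop:path}}
Number the nodes along the path and orient edge $e\in\{1,\dots,n-1\}$ as $(e+1,e)$.
For small $\delta>0$, take $a_1=a_2=a_3=1$ and $a_e=\delta$ for $e>3$.
Set $\gamma=\pi/4-\delta/2$ and $\Delta_e^*=\pi/4-\delta$, and choose $\bm\omega$ so that $\bF(\bD^*)=0$.
A path has no cycle constraint, so $\bD^*$ is a solution in the interior of $\Rg$.
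The Jacobian of $\Se$ at $\bD^*$ is $I-\epsilon K_\delta$, where $K_\delta=B^\top L^\dagger D\bF(\bD^*)$.

At $\bD^*$, the coupling of edge $e$ has slope $a_e\cos\delta$ at node $e+1$ and $a_e\sin\delta$ at node $e$.
Hence $D\bF(\bD^*)\by\to(0,y_1,y_2,y_3,0,\dots,0)^\top$ as $\delta\to0$.
For any $\br$, the vector $\bw=B^\top L^\dagger\br$ satisfies $B\bw=LL^\dagger\br$, and summing the first $e$ rows gives
\begin{align*}
 w_e=\frac en\sum_{i=1}^n r_i-\sum_{i=1}^e r_i\,.
\end{align*}
Thus $K_\delta$ tends to a matrix that vanishes outside its first three columns and has the leading block
\begin{align*}
 \frac1n\begin{pmatrix}1&1&1\\2&2&2\\3&3&3\end{pmatrix}
 -\begin{pmatrix}0&0&0\\1&0&0\\1&1&0\end{pmatrix}.
\end{align*}
The characteristic polynomial of this block is $p(t)=t^3-(6t^2-4t+1)/n$.
For $n\geq25$ we have $p(6/n)=(24-n)/n^2<0$, so $p$ has a real root larger than $6/n$.
The three roots sum to $6/n$, so one of the other two has negative real part.

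By continuity of eigenvalues, we can fix $\delta>0$ such that $K_\delta$ has an eigenvalue $\nu$ with $\operatorname{Re}\nu<0$.
Then $|1-\epsilon\nu|>1$ for every $\epsilon>0$.
But the Jacobian of a map that contracts near $\bD^*$, in any norm, has spectral radius less than one.
\qed

\end{document}
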